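# Collaborative Filtering with Information-Rich Entities: A Limit at $(KM)^{3/4}$ Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $M\times M$ preference matrix with $K$ user-clusters and $K$ item-clusters when some users and items are much more active than others. Zhu, Wu, Ying and Srikant showed that, with a few information-rich entities per cluster, a similarity-based algorithm needs about $M\sqrt K$ ratings. Their lower bound is $K^2$. We ask how far this guarantee can be improved if their sampling rule is kept but the activity levels are chosen freely. For $M^{1/3+\epsilon}\le K\le M^{3/5-\epsilon}$, the threshold is $\Theta((KM)^{3/4}\sqrt{\log M})$. Above it, three activity levels allow exact recovery in polynomial time. Below it, under every choice of levels, polynomial estimators of degree $M^{c}$ do asymptotically no better than a constant guess. For $K\ge M^{1/2+\epsilon}$, we also show that the co-rating condition of Zhu et al., including its logarithm, is necessary for estimators of logarithmic degree.

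## 1. Introduction

A recommender system has to infer the preferences of its users from a sparse and noisy rating matrix. The ratings are unevenly spread, since a few users and items account for many of them. Zhu, Wu, Ying and Srikant [1] showed that this unevenness can be exploited. In their co-clustering model, each cluster contains at most a constant number $\eta$ of *information-rich* entities. A rating is observed with probability $\beta$ if its user or its item is information-rich, and with a smaller probability $\alpha$ otherwise. Their algorithm recovers the matrix from $\omega(K^2\log M)$ ratings, provided that
$$\alpha\beta M=\omega(\log M)\qquad\text{or}\qquad \beta^2K=\omega(\log M).\tag{1}$$

Condition (1) costs $\omega(M\sqrt{K\log M})$ ratings, so it is the bottleneck when $K\ll M^{2/3}$. One could hope to remove it with a better algorithm, with more information-rich entities, or with more than two levels of activity. This paper measures what each of these can achieve.

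### 1.1 Prior Work

Block-constant rating matrices under uniform sampling were studied in [2, 3, 4]. There, nearest-neighbor methods succeed with $O(M^{3/2}\sqrt{\log M})$ ratings. If computation is unrestricted, constrained least squares has mean squared error $O((K^2+M\log K)/N)$ from $N$ uniform ratings [5, Theorem 3.1]. So any barrier far above $K^2+M\log K$ that applies to all activity levels must be computational.

A standard way to establish such barriers is to rule out low-degree polynomial estimators, following Schramm and Wein [6]. This has been done for fully observed biclustering [8, 9] and, recently, for one-sided clustering with uniformly missing entries [10]. These bounds do not extend to information-rich entities by monotonicity. In our regime, raising every sampling rate to the largest one typically makes the problem easy.

Our proof uses several ideas from this literature: the recursion of [6], the dual certificates of Sohn and Wein [7], which may depend on the latent variables, the conditioning on labels of [9], and a prior whose clusters come in opposite pairs, as in [10]. The main new ingredient is a charging argument that handles three different sampling rates on both sides of the matrix. Our algorithm builds on the normalized similarity and the voting step of [1].

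### 1.2 Our Results

1. We prove that no choice of activity levels helps low-degree estimators below $c(KM)^{3/4}\sqrt{\log M}$ ratings. The bound holds up to polynomially large degree, and for estimators that depend arbitrarily on the erasure pattern.

2. For $K$ between $M^{1/3}$ and $M^{3/5}$, we match this bound within a constant factor, using three levels and a polynomial-time algorithm that recovers every separable matrix. The saving over (1) is a factor $(M/K)^{1/4}$.

3. For $K\ge M^{1/2+\epsilon}$, we identify one quantity that governs every activity profile up to a factor $M^{o(1)}$. It shows that (1) is tight for constant $\eta$. It also shows that, with two levels, an optimal $\eta$ is the cube root of the cluster size.

The lower bounds are unconditional theorems about polynomial estimators. For general efficient algorithms they are evidence only, and the low-degree heuristic has known exceptions [11].

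## 2. Model

There are $M$ users and $M$ items, and each side is divided into $K$ clusters. We take $K$ even and $n=M/K$ an integer. The preference $b_{um}\in\{1,\dots,G\}$ depends only on the clusters of $u$ and $m$. The numbers $G\ge2$, $\mu\in[2/3,1)$ and $p\in(1/G,1)$ are constants.

**Condition 1 (Fractional Separability).** Users in different clusters have equal preferences on at most $\mu M$ items, and symmetrically for items. $\square$

**Condition 2 (Biased Rating).** An observed rating $r_{um}$ equals $b_{um}$ with probability $p$, and each other value with probability $p'=(1-p)/(G-1)$, independently across entries. $\square$

**Condition 3 (Heterogeneous Entities).** The users are split into $n$ *tiers* of size $K$, and so are the items. Tier $j$ has *activity* $\pi_j$, where $1\ge\pi_1\ge\dots\ge\pi_n\ge0$. A user in tier $i$ rates an item in tier $j$ with probability $\max(\pi_i,\pi_j)$, independently of everything else. $\square$

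We call $\pi$ the *profile*. An index $j$ is a *breakpoint* if $j=n$ or $\pi_j>\pi_{j+1}$. The entities that share an activity form a *level*.

**Condition 4 (Balanced Clusters).** For each breakpoint $j$, every cluster has between $j/2$ and $2j$ members in the first $j$ tiers. $\square$

A matrix $\mathbf B$ is *admissible* if Conditions 1 and 4 hold. Write $s_h=\pi_1+\dots+\pi_h$. The expected number $N$ of observed ratings satisfies
$$MKs_n\le N\le 2MKs_n .$$

An estimator $\Phi=(\Phi_{um})$ has *degree $D$* if, for each fixed erasure pattern, every $\Phi_{um}$ is a sum of real functions of at most $D$ ratings each. Its error is
$$\mathrm{MSE}(\Phi,\mathbf B)=M^{-2}\sum_{u,m}E[(\Phi_{um}-b_{um})^2\mid \mathbf B].$$
We say that *degree $D$ fails* if, for every such $\Phi$, some admissible $\mathbf B$ with entries in $\{1,2\}$ has $\mathrm{MSE}(\Phi,\mathbf B)\ge 1/4-o(1)$. The constant guess $3/2$ has error $1/4$ on these matrices.

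### 2.1 Remarks on the conditions

1. The model of [1] is the two-level profile with $\pi_j=\beta$ for $j\le\eta$ and $\pi_j=\alpha$ for $j>\eta$.
2. As in [1, Section 2.1], cluster sizes need only be of the same order. In our hard instances they are within ten percent of $n$.
3. Estimators know the parameters and the tiers, but not the clusters.
4. The maximum in Condition 3 is the rule of [1]. We make no claim about designs in which two rich entities meet far more often than either activity suggests.

## 3. Main Results

For $1\le h<n$, define
$$\Lambda_h=\min(1,s_h)\,\big(M\pi_{h+1}+K\min(1,hs_h)\big),\qquad \Lambda=\min_{1\le h<n}\Lambda_h .$$
Suppose the first $h$ tiers have been clustered. Then $\Lambda_h$ measures how many comparisons are available between a user of the next tier and a given cluster.

### 3.1 Co-Clustering with a Given Profile

**Theorem 1.** *For each $\epsilon\in(0,1/6)$ there is $c>0$ such that the following holds for large $M$. Let $K\ge M^{1/3+\epsilon}$, $Z=\max(1,M^{1+\epsilon}/K^2)$ and $1\le D\le M^c$. Suppose that for some $1\le h<n$, every breakpoint larger than $h$ is at least $M^\epsilon$, and*
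$$\Lambda_h\le c\log M,\qquad hs_h\le M^{-\epsilon},\qquad DZ\,(M\pi_{h+1}^2+Ks_h^2)\le c\log^2M .$$
*Then for every degree-$D$ estimator $\Phi$, some admissible $\mathbf B$ with entries in $\{1,2\}$ has $\mathrm{MSE}(\Phi,\mathbf B)\ge1/4-M^{-c}$.* $\square$

The proof, in Section 5.2, reveals the clusters of the first $h$ tiers and shows that the estimator still cannot predict any entry.

**Theorem 2.** *There is a constant $C$ such that, if $\Lambda\ge C\log M$ and $N\ge CK^2\log M$, the polynomial-time algorithm of Section 4 recovers any admissible $\mathbf B$ exactly with probability at least $1-1/M$.* $\square$

### 3.2 The Best Profile

In the remaining theorems, $K=\Theta(M^\kappa)$ for a fixed $\kappa\in(0,1)$.

**Theorem 3.**

*(a) If $\kappa>1/3$, there is $c>0$ such that degree $M^c$ fails for every profile with*
$$N\le c\,(KM)^{3/4}\sqrt{\log M}.$$

*(b) For every $\kappa$, some three-level profile satisfies the hypotheses of Theorem 2 with*
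$$N=O\big(M\log M+(KM)^{3/4}\sqrt{\log M}+K^2\log M\big).\qquad\square$$

The middle term dominates for $1/3<\kappa<3/5$, so there the two bounds agree within a constant factor. For all other $\kappa$, part (b) is $O((M+K^2)\log M)$, which is within a logarithm of one rating per user and per block.

### 3.3 Restricted Profiles

**Theorem 4.** *Let $\kappa>1/2$.*

*(a) For each $\delta>0$ there is $c>0$ such that degree $M^c$ fails for every profile with $\Lambda\le M^{-\delta}$.*

*(b) Consider two levels with $\eta$ constant. If $\alpha\beta M+\beta^2K=o(\log M)$, then every degree $D=O(\log M)$ fails.*

*(c) For each of the first three classes in Table 1 there is $c>0$ such that, for $\log M\le D\le M^c$, degree $D$ fails for every profile in the class with $N\le cN_0\log M/\sqrt D$. Some profile in the class satisfies the hypotheses of Theorem 2 with $N=O(N_0\sqrt{\log M}+K^2\log M)$.* $\square$

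Part (b) is condition (1) with $\omega$ replaced by $o$.

| Class of profiles | $N_0$ | $N_0=O(K^2)$ exactly when |
|---|---|---|
| One level | $M^{3/2}$ | $\kappa\ge3/4$ |
| Two levels, $\eta\ge2$ constant | $MK^{1/2}$ | $\kappa\ge2/3$ |
| Two levels, any $\eta$ | $M^{5/6}K^{2/3}$ | $\kappa\ge5/8$ |
| Any number of levels | $M^{3/4}K^{3/4}$ | $\kappa\ge3/5$ |

**Table 1.** The low-degree barrier is at $N_0\sqrt{\log M}$ ratings. The first three rows assume $\kappa>1/2$ and the last assumes $\kappa>1/3$. Achievability in the first two rows was known from [3, 4] and [1], respectively.

## 4. Algorithm

Two independent ratings of the same preference agree with probability $a=p^2+(G-1)p'^2$. Ratings of different preferences agree with probability $a-\gamma$, where $\gamma=(p-p')^2>0$. A *comparison* is a pair of observed ratings. The *score* of a set of comparisons is the fraction that agree, or $0$ if the set is empty.

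---

**Cascaded Co-Clustering for Recommendation**

(i) Join two users of the top level if the comparisons on their co-rated items have score at least $a-(1-\mu)\gamma/2$. Take the connected components as clusters. Do the same for items.

(ii) Process the breakpoints $h<n$ in increasing order, and call the first $h$ tiers *labelled*. For each user $u$ of the next level and each user-cluster $k$, form comparisons in one of two ways.

- *Direct*, if $M\pi_{h+1}\ge K\min(1,hs_h)$. For each item $m$, pair $r_{um}$ with the first rating of $m$ by a labelled member of $k$.
- *Pooled*, otherwise. For each item-cluster $l$, pair the first rating by $u$ of a labelled item of $l$ with the first rating in the labelled part of block $(k,l)$.

Skip a pair if either rating does not exist. Assign $u$ to the cluster with the highest score. Treat items symmetrically.

(iii) Output the most frequent rating in each block.

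---

**Remark.** With three levels, the top level labels the middle level by direct comparisons. The middle level then exposes enough of the block matrix to label everyone else by pooled comparisons.

## 5. Proofs

### 5.1 Notation

Throughout, $M$ is large. Constants may depend on $G,p,\mu$ and the fixed parameters of the theorem. For numbers $x_e$ and a set $S$, we write $x^S=\prod_{e\in S}x_e$. "First" refers to a fixed order of the entries.

### 5.2 Proof of Theorem 1

**Step 1: a random preference matrix.** Index the clusters on each side by a *label* in $\{1,\dots,K/2\}$ and a *sign* in $\{\pm1\}$. Assign each of the first $h$ tiers to the clusters by a fixed bijection. Every other entity $v$ is *hidden*, and receives an independent uniform label $z_v$ and sign $\chi_v$. Let $\xi$ be a $K/2\times K/2$ matrix of independent uniform signs, and set
$$\theta_{um}=\chi_u\chi_m\,\xi_{z_uz_m},\qquad b_{um}=(3-\theta_{um})/2 .$$

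Fix an entry $(u,m)$. In Steps 2–6 we construct a random variable $\Psi$ such that
$$E[f\theta_{um}]=E[f\Psi]\ \text{ for all $f$ of degree $D$},\qquad E\Psi^2\le M^{-\epsilon/20}.\tag{2}$$
This gives $E(f-\theta_{um})^2=1+E(f-\Psi)^2-E\Psi^2\ge1-M^{-\epsilon/20}$.

**Step 2: merging the revealed entities.** On each side, merge the $2h$ revealed entities with label $k$ into one vertex, called an *anchor*, with label $k$ and sign $+1$. Their known signs are absorbed by exchanging the rating values $1$ and $2$ where needed.

The vertices are now the anchors and the hidden entities. An *edge* $e$ is a pair of a user vertex and an item vertex. All ratings on $e$ are noisy copies of one sign $\theta_e$. Up to a known sign, the target is $\theta_{e_0}$ for some edge $e_0$. The number $t_e$ of ratings on $e$ has mean at most $\pi_{h+1}$, $2s_h$ or $8hs_h$ when $e$ has zero, one or two anchors.

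Let $W_e$ record the observations on $e$, including erasures, up to a simultaneous exchange of $1$ and $2$. The $W_e$ are independent of each other and of $(z,\chi,\xi)$. Given $W_e$, there are two possible observations. Let $p_+\ge p_-$ be their probabilities under $\theta_e=1$, and let $Y_e=\pm1$ indicate which occurred. If the two coincide, let $Y_e$ be a fair coin.

Given $W$ and $(z,\chi,\xi)$, the $Y_e$ are independent with means $q_e\theta_e$, where $q_e=(p_+-p_-)/(p_++p_-)$. Given $W$, a function of degree $D$ is a linear combination of the monomials $Y^T$ with $|T|\le D$.

Put $\zeta=p/p'$. Then $q_e^2/(1-q_e^2)\le p_+/p_--1\le\zeta^{t_e}-1$, and $E\zeta^{t_e}\le\exp(\zeta Et_e)$. Since $Et_e=o(1)$,
$$E\frac{q_e^2}{1-q_e^2}\le w_e ,$$
where $w_e$ is $w_0=16\zeta\pi_{h+1}$, $w_1=16\zeta s_h$ or $w_2=16\zeta hs_h$ according to the number of anchors on $e$.

Let $c_1=(16\zeta)^2c$, which we may assume is at most $1$. The hypotheses give
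$$\lambda:=Mw_0w_1+Kw_1w_2\le c_1\log M,\qquad \lambda':=Z(Mw_0^2+Kw_1^2)\le \frac{c_1\log^2M}{D}.\tag{3}$$
With $Q=M/Z$, we also have
$$Q\le K^2M^{-\epsilon},\quad Z^2K\le M,\quad \max(Z^2w_0,Zw_1,w_2)\le M^{-\epsilon/2},\quad ZKw_0w_2\le\log^2M.\tag{4}$$
The first two bounds, and $Z/K\le M^{-2\epsilon}$, follow from the definition of $Z$ and $K\ge M^{1/3+\epsilon}$. For the third, $(Z^2w_0)^2$ and $(Zw_1)^2$ are at most $Z\lambda'/K$, and $w_2\le16\zeta M^{-\epsilon}$. For the fourth, use $Kw_0w_2\le\lambda$ if $Z=1$, and $(ZKw_0)^2\le M^\epsilon\lambda'$ otherwise.

**Step 3: the construction of $\Psi$.** A *bundle* is a nonempty set $A$ of edges, of even size, with at most one anchor on each side. It *ties* any two of its vertices that are distinct and on the same side. Every bundle ties at least one pair. If one side of $A$ is a single vertex, that vertex is its *center*. Define
$$X_A=\mathbf 1\{\text{every pair tied by $A$ has equal labels}\}\prod_{(u,m)\in A}\chi_u\chi_m .$$
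A center has even degree in $A$. So $X_A$ depends only on the labels and signs of the hidden vertices tied by $A$.

Let $d=D+1$. A *family* $P$ is a set of edge-disjoint bundles with at most $d$ edges in total. It is *rooted* if $e_0$ is one of its edges. We write $P\vdash F$ if $P$ partitions the edge set $F$.

Let $g_j$ be the $j$th cumulant of a uniform sign. Then $g_2=1$, $|g_j|\le j!$, and $g_j=0$ for odd $j$. Put $X_P=\prod_{A\in P}X_A$ and $g_P=\prod_{A\in P}g_{|A|}$. The moment–cumulant formula for $\xi$ gives
$$E[\theta^F\mid z,\chi]=\sum_{P\vdash F}g_PX_P .\tag{5}$$

Let $V(P)$ be the set of vertices tied by some bundle of $P$. Let $\Delta_P$ be the event that, on each side, the vertices of $V(P)$ have distinct labels. Then $\Pr(\Delta_P)\ge1-2d^2/K\ge1/2$. Define numbers $\psi_P$ for rooted families recursively by
$$\sum_{P'\subseteq P,\ P'\text{ rooted}}\psi_{P'}\,E[X_{P\setminus P'}\mid\Delta_{P'}]=EX_P .\tag{6}$$
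For $S\not\ni e_0$ with $|S|\le D$, put
$$\phi_S=\sum_{P\vdash S\cup\{e_0\}}g_P\psi_P\frac{\mathbf 1_{\Delta_P}}{\Pr(\Delta_P)} .$$
By (5) and (6), every $T\not\ni e_0$ with $|T|\le D$ satisfies
$$\sum_{S\subseteq T}E[\phi_S\theta^{T\setminus S}]=\sum_{P\vdash T\cup\{e_0\}}g_P\,EX_P=E[\theta_{e_0}\theta^T].\tag{7}$$

If $q_{e_0}>0$, which has probability at most $w_2$, let $\Psi=\theta_{e_0}$. Otherwise let
$$\Psi=\sum_S\phi_S\prod_{e\in S}\frac{q_e(Y_e-q_e\theta_e)}{1-q_e^2}.$$
In the second case, (7) shows that for $T\not\ni e_0$,
$$E[\Psi Y^T\mid W]=q^T\sum_{S\subseteq T}E[\phi_S\theta^{T\setminus S}]=E[\theta_{e_0}Y^T\mid W].$$
For $T\ni e_0$ both outer expectations vanish, because $Y_{e_0}$ is an independent fair coin. This proves the identity in (2).

The products in $\Psi$ are orthogonal given $(W,z,\chi,\xi)$. Therefore
$$E\Psi^2\le w_2+4\sum_Sw^S\Big(\sum_{P\vdash S\cup\{e_0\}}|g_P\psi_P|\Big)^2.\tag{8}$$

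**Step 4: the coefficients.** The *tie graph* of $P$ has the vertices of $P$ as its vertices and the tied pairs as its edges. Its components, including isolated vertices, are the *classes* of $P$. Let $r(P)$ be the number of edges in a spanning forest of this graph. Let $r'(P)$ be the number of tied pairs that contain an anchor, and put $\rho(P)=\max(r(P),r'(P))$. Note that $|V(P)|\le2\rho(P)$.

**Lemma 1.** *If $\psi_P\neq0$, then:*

*(a) the bundles can be ordered as $A_0\ni e_0,A_1,A_2,\dots$ so that each $A_i$ with $i\ge1$ ties a hidden vertex that lies on an earlier bundle;*

*(b) every hidden vertex of $P$ lies on at least two edges of $P$;*

*(c) $|\psi_P|\le(64d^2/K)^{\rho(P)}$.*

*Proof.* Call two bundles adjacent if they tie a common hidden vertex. For (a), it suffices to show that $\psi_P=0$ when $P$ is disconnected. We use induction on the number of bundles.

Let $P^1$ be the component containing $e_0$, and let $P^2=P\setminus P^1\ne\emptyset$. Any rooted $P'\subsetneq P$ not contained in $P^1$ is disconnected, so $\psi_{P'}=0$. For $P'\subseteq P^1$, the variable $X_{P^2}$ is independent of $(X_{P^1\setminus P'},\mathbf 1_{\Delta_{P'}})$. It is also independent of $X_{P^1}$. Applying (6) to $P$ and to $P^1$ gives $\psi_P=EX_P-EX_{P^1}\,EX_{P^2}=0$.

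Next, unrolling (6) gives
$$\psi_P=\sum_{(P_0,\dots,P_j)}(-1)^j\,EX_{P_0}\prod_{i=1}^jE[X_{P_i}\mid\Delta_{P_0\cup\dots\cup P_{i-1}}].$$
The sum is over ordered partitions of $P$ into nonempty families with $P_0$ rooted. The conditioning does not involve signs. So in a nonzero term, each hidden vertex has even degree in each $P_i$. This proves (b).

Consider a nonzero term, and let $R=\sum_ir(P_i)$. Its $i$th factor is at most $2(2/K)^{r(P_i)}$ in absolute value, so the term is at most $(4/K)^R$. No class of any $P_i$ contains two anchors, so $r'(P_i)\le r(P_i)$. Both $r$ and $r'$ are subadditive, and hence $R\ge\rho(P)$.

Moreover, two vertices cannot share a class in both $P_i$ and $P_{i'}$ with $i<i'$, because the conditioning in factor $i'$ gives them distinct labels. Every bundle ties some pair, so the term is determined by spanning forests of the tie graphs of $P_0,\dots,P_j$. List the $R$ forest edges in order, and mark where each forest starts. There are at most $(8d^2)^R$ such lists. Thus $|\psi_P|\le\sum_{R\ge\rho(P)}(32d^2/K)^R$, which gives (c). $\square$

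**Step 5: the weight of a family.** A *cherry* is a bundle of two edges, neither equal to $e_0$, with a center that lies on no other edge of $P$. Let $x$ be the number of cherries whose tied pair contains an anchor, and $y$ the number of other cherries. Let $\nu$ be the number of edges outside cherries, and call $\ell=\rho+\nu$ the *size* of $P$.

Put $N_v=M$ for a hidden vertex and $N_v=K$ for an anchor. Define
$$\mathrm{wt}(P)=K^{-2\rho}\prod_{v\notin e_0}N_v\prod_{e\ne e_0}w_e ,$$
where the products run over the vertices and edges of $P$.

**Lemma 2.** *If $\psi_P\ne0$, then $\mathrm{wt}(P)\le\lambda^x\lambda'^{\,y}M^{-\epsilon\ell/10}$.*

*Proof.* By (4), $K^{-2\rho}\le M^{-\epsilon\rho}Q^{-r}$. The quantity $Q^{-r}\prod_{v\notin e_0}N_v$ factors over the classes. Consider a class with $j$ hidden vertices outside $e_0$. Since $K\le Q$, its factor is at most:

- $Z^j$, if it contains an endpoint of $e_0$;
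- $KZ^j$, if it contains an anchor but no endpoint of $e_0$;
- $QZ^j$ otherwise, in which case we call the class *loose*.

Order the bundles as in Lemma 1(a), and order the edges accordingly with $e_0$ first. Charge the *fee* $K$ or $Q$ of a class to the first bundle that meets it. In a loose class, charge $\sqrt Z$ to every edge end. This covers $Z^j$ by Lemma 1(b). In any other class, charge $Z$ to the first edge at each hidden vertex outside $e_0$.

The *cost* of a bundle is the product of its fees, its charges, and its weights $w_e$ for $e\ne e_0$. Then $\mathrm{wt}(P)$ is at most $M^{-\epsilon\rho}$ times the product of the costs.

By (4), an edge other than $e_0$, together with its charges, contributes at most $M^{-\epsilon/2}$. The bundle $A_0$ pays no fee, so it costs at most $M^{-\epsilon|A_0|/4}$.

Now take $A=A_i$ with $i\ge1$. By symmetry, suppose it ties a hidden user $u$ that lies on an earlier bundle. Choose edges $(u,m)$ and $(u',m')$ of $A$ with $u'\ne u$. No fee is due on the user side. The two user ends are charged at most $Z$ in total if $u'$ is hidden, and nothing if $u'$ is an anchor.

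On the item side, the fee and the charges at the two ends multiply to at most:

- $\max(QZ,KZ^2)=M$, if $m$ and $m'$ are both hidden;
- $KZ$, if exactly one is an anchor;
- $K$, if both are anchors, in which case $m=m'$.

If no fee is due, each of these three bounds can be divided by $K$. The two edges and the fee therefore contribute at most the following.

| | $u'$ hidden | $u'$ an anchor |
|---|---|---|
| $m,m'$ hidden | $ZMw_0^2$ | $Mw_0w_1$ |
| exactly one anchor | $Z^2Kw_0w_1$ | $ZK\max(w_1^2,w_0w_2)$ |
| $m=m'$ an anchor | $ZKw_1^2$ | $Kw_1w_2$ |

By (3) and (4), every entry is at most $\log^2M$. A cherry has $m=m'$, so it falls in the first or last row. It costs at most $\lambda$ if it ties an anchor, and at most $\lambda'$ otherwise.

Call a non-cherry bundle *tight* if it has two edges and pays a fee. A tight bundle costs at most $\log^2M$. Any other non-cherry bundle $A$ is $A_0$, or has at least four edges, or pays no fee. In each case it costs at most $M^{-\epsilon|A|/4}\log^2M$. Let $\nu_2$ be the total number of edges in these other bundles.

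It remains to count the tight bundles. At most $r$ of them pay for a class with two or more vertices. Suppose a tight bundle $A$ pays for a class $\{m\}$. Then $m$ is the center of every bundle containing it. Since $A$ is not a cherry, $m$ also lies on a later bundle $A'$. This bundle is not a cherry, and it pays no fee because both of its classes were met earlier. Different $m$ give different $A'$, since a bundle has at most one center.

So there are at most $\rho+\nu_2/2$ tight bundles, and $\ell\le3\rho+2\nu_2$. Hence
$$\mathrm{wt}(P)\le\lambda^x\lambda'^{\,y}(\log M)^{2\ell}M^{-\epsilon\rho-\epsilon\nu_2/4}\le\lambda^x\lambda'^{\,y}\big(M^{-\epsilon/8}\log^2M\big)^\ell,$$
which proves the lemma. $\square$

**Step 6: summation.** The *frame* of $P$ records the following data:

- the number $\rho$;
- the non-cherry bundles, with $e_0$ listed first;
- the set $V(P)$, and the tied pairs that contain an anchor;
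- the side and kind (hidden or anchor) of each vertex involved.

Name the vertices from $\{1,\dots,2d\}$. A frame of size $\ell$ has at most $2\ell$ vertices. Counting the items above in order, the number of frames of size $\ell$ is at most
$$\sum_{\rho+\nu=\ell}(2d)^{3\nu}(2d)^{2\rho}(2d)^{3\rho}4^{2\ell}\le(2d)^{8\ell}\le(H/2)^\ell,\qquad H:=(2d)^9 .$$

For a fixed edge set with named vertices, the frame determines $P$. Indeed, the remaining edges are grouped by their endpoint outside $V(P)$. So $\sum_{P\vdash S\cup\{e_0\}}H^{-\ell}\le1$. Lemma 1(c) and $|g_P|\le d^\nu$ give $|g_P\psi_P|\le H^\ell K^{-\rho}$. Applying the Cauchy–Schwarz inequality in (8), we obtain
$$E\Psi^2\le w_2+4\sum_{P:\ \psi_P\ne0}H^{3\ell}K^{-2\rho}\prod_{e\ne e_0}w_e .$$

We now generate each $P$ from a frame, ordered lists of its two types of cherries, and an embedding of the vertices. Before the embedding, a cherry is specified by its tied pair and the kind of its center. This leaves at most $2\ell$ choices if the pair contains an anchor, and at most $4\ell^2$ otherwise. There are at most $\prod_{v\notin e_0}N_v$ embeddings. Each $P$ arises at least $x!\,y!$ times, by reordering its cherries. Lemma 2 then gives
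$$E\Psi^2\le w_2+4\sum_{\ell\ge1}H^{4\ell}M^{-\epsilon\ell/10}\sum_{x\ge0}\frac{(2\ell\lambda)^x}{x!}\sum_{0\le y\le D/2}\frac{(4\ell^2\lambda')^y}{y!}.$$

By (3), the sum over $x$ is at most $M^{2c_1\ell}$. For the sum over $y$, put $\tau=\sqrt{8c_1}\log M$. We have $\ell^{2y}\le(2y)!\,\tau^{-2y}e^{\tau\ell}$ and $(2y)!/y!\le D^y$. So the $y$th term is at most $e^{\tau\ell}(4\lambda'D/\tau^2)^y\le e^{\tau\ell}2^{-y}$. Therefore
$$E\Psi^2\le w_2+8\sum_{\ell\ge1}\Big(H^4M^{2c_1+\sqrt{8c_1}-\epsilon/10}\Big)^\ell .$$
Since $H\le(4M^c)^9$, this is at most $M^{-\epsilon/20}$ when $c$ is small. This proves (2).

**Step 7: passing to an admissible matrix.** Condition 4 holds exactly at breakpoints $j\le h$. At any other breakpoint $j$, each cluster count has mean $j\ge M^\epsilon$. By the Chernoff bound, except with probability $\exp(-\Omega(M^\epsilon))$:

- all these counts are within ten percent of their means;
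- any two clusters on one side agree on at most $0.6K$ clusters of the other side.

Then two such clusters agree on at most $0.66M$ entities, so $\mathbf B$ is admissible.

Given $\Phi$, put $f_{um}=3-2\Phi_{um}$. Step 1 gives $E\,\mathrm{MSE}(\Phi,\mathbf B)\ge(1-M^{-\epsilon/20})/4$. We may assume that some admissible $\{1,2\}$-valued $\mathbf B_0$ has error at most $1/4$, since otherwise the theorem holds. Then $M^{-2}\sum E[f_{um}^2\mid\mathbf B_0]\le4$.

Fix an erasure pattern, and expand $f_{um}$ in a product basis that is orthonormal under $\mathbf B_0$ and whose factors include the constant function. At most $(GM^2)^D$ basis functions occur, each bounded by $p'^{-D/2}$. So $\sup f_{um}^2$ is at most $(GM^2/p')^D$ times its conditional mean under $\mathbf B_0$.

The law of the erasure pattern does not depend on $\mathbf B$. Hence every $\mathbf B$ has error at most $\exp(O(M^c\log M))$. For $c\le\epsilon/20$, the inadmissible matrices contribute only $\exp(-\Omega(M^\epsilon))$ to the average error. So some admissible matrix has error at least $1/4-M^{-c}$. $\blacksquare$

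### 5.3 Proof of Theorem 2

Let $\varphi$ be nonnegative and nondecreasing, and let $h$ be a breakpoint. Summation by parts and Condition 4 show that, for each cluster,
$$\tfrac12\sum_{j\le h}\varphi(\pi_j)\ \le\sum_{\text{members $v$ in the first $h$ tiers}}\varphi(\text{activity of }v)\ \le\ 2\sum_{j\le h}\varphi(\pi_j).\tag{9}$$

We analyze every score as if it were computed from the true clusters of the labelled entities. If all these scores lead to correct decisions, then by induction the algorithm computes exactly these scores, up to the names of the clusters.

For a given score, let $J$ be the number of comparisons and $J'$ the number that agree. Each is a sum of independent Bernoulli variables.

In step (i), $EJ=M\pi_1^2\ge\Lambda_1/2$. The ratio $EJ'/EJ$ equals $a$ for two users of one cluster, and is at most $a-(1-\mu)\gamma$ otherwise.

In a direct test, the probability that item $m$ yields a comparison is a nondecreasing function of its activity. By (9), this probability is at least $\pi_{h+1}(1-e^{-s_h/2})\ge\pi_{h+1}\min(1,s_h)/3$. So $EJ\ge\Lambda_h/6$. Again by (9), the contributions of any two item-clusters to $EJ$ differ by a factor of at most $4$.

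In a pooled test, the expected number of labelled items of $l$ rated by $u$ lies in $[s_h/2,2s_h]$. The expected number of ratings in the labelled part of block $(k,l)$ lies in $[hs_h/4,8hs_h]$. A sum of independent Bernoulli variables with mean $t$ is positive with probability between $\min(1,t)/2$ and $\min(1,t)$. So each item-cluster yields a comparison with probability between $1/32$ and $16$ times $\min(1,s_h)\min(1,hs_h)$. Thus $EJ\ge\Lambda_h/64$, and the contributions differ by a factor of at most $512$.

Clusters have at most $2n$ members, so two user-clusters differ on at least $(1-\mu)K/2$ item-clusters. In both tests, therefore, $EJ'/EJ$ equals $a$ for the correct cluster and is at most $a-(1-\mu)\gamma/1024$ for any other.

There are $O(M^2)$ scores, each with $EJ\ge(C/64)\log M$. For large $C$, the Chernoff bound shows that all of them are within $(1-\mu)\gamma/4096$ of $EJ'/EJ$ with probability at least $1-1/(2M)$. All clusters are then recovered.

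Finally, each true block contains at least $ns_n/4\ge N/(8K^2)\ge(C/8)\log M$ ratings in expectation. Since $p>p'$, another Chernoff bound shows that all $K^2$ votes are correct with probability at least $1-1/(2M)$. $\blacksquare$

### 5.4 Proof of Theorem 3

(a) Put $L=N/M$ and $h=\lceil\sqrt n\rceil$. The hypothesis says that $L^2\le c^2K\log M/\sqrt n$. Every profile has $s_h\le L/K$ and $\pi_{h+1}\le L/(Kh)$. For $c\le1$, it follows that
$$\Lambda_h\le\frac{L^2}{K}\Big(\frac nh+h\Big)\le3c^2\log M,\qquad hs_h\le2\Big(\frac M{K^3}\Big)^{1/4}\sqrt{\log M},$$
and
$$Z(M\pi_{h+1}^2+Ks_h^2)\le\frac{2ZL^2}K\le2\log M\cdot\max\Big(n^{-1/2},\,M^\epsilon\Big(\frac M{K^3}\Big)^{1/2}\Big).$$
Choose $0<\epsilon<\min\{(3\kappa-1)/4,\ (1-\kappa)/2,\ 1/6\}$. Then $K\ge M^{1/3+\epsilon}$, $h\ge M^\epsilon$ and $hs_h\le M^{-\epsilon}$. The last display is at most $2M^{-\epsilon}\log M$. So Theorem 1 applies with $D=\lfloor M^c\rfloor$ when $c$ is small.

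(b) Again let $h=\lceil\sqrt n\rceil$. For a large constant $C'$, put
$$L=C'\big(\log M+n^{-1/4}\sqrt{K\log M}+K^2\log M/M\big),$$
which is at most $K$. Take
$$\pi_1=\frac LK,\qquad \pi_2=\dots=\pi_h=\frac L{Kh},\qquad \pi_{h+1}=\dots=\pi_n=\frac LM .$$
Then $ML\le N\le6ML$. The quantity $\Lambda_j$ is nondecreasing in $j$ as long as $\pi_{j+1}$ stays constant, so $\Lambda=\min(\Lambda_1,\Lambda_h)$. Here
$$\Lambda_1\ge \frac{L^2\sqrt n}{2K},\qquad \Lambda_h\ge\min\Big(L,\frac{L^2\sqrt n}{K}\Big).$$
Both hypotheses of Theorem 2 hold when $C'$ is large. $\blacksquare$

### 5.5 Proof of Theorem 4

Choose $\epsilon\in(0,1/6)$ so that $K\ge M^{1/2+2\epsilon}$ and $n\ge M^{3\epsilon}$. Then $Z=1$. If $hs_h>M^{-\epsilon}$, then $\Lambda_h\ge KM^{-2\epsilon}/n\ge M^{2\epsilon}$. If instead $hs_h\le M^{-\epsilon}$, then $M\pi_{h+1}^2+Ks_h^2\le\Lambda_h$. Theorem 1 therefore gives the following statement.

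$(\ast)$ *If $\log M\le D\le M^c$, $D\Lambda_h\le c\log^2M$, and every breakpoint above $h$ is at least $M^\epsilon$, then degree $D$ fails.*

(a) Take $\epsilon\le\delta/4$. Let $h$ attain $\Lambda$, and put $h'=\max(h,\lfloor M^\epsilon\rfloor)$. Since $s_{h'}\le(h'/h)s_h$, we have $\Lambda_{h'}\le(h'/h)^3\Lambda_h\le M^{-\delta/4}$. Apply $(\ast)$ at $h'$.

(b) Apply $(\ast)$ at $h=\eta$, where $\Lambda_\eta\le\eta\alpha\beta M+\eta^3\beta^2K$. Failure at one degree implies failure at all smaller degrees.

(c) Put $L=N/M$, so that $s_n\le L/K$ and $\pi_n\le L/M$. With one level, $\Lambda_1\le2L^2/M$. With two levels, $\Lambda_\eta\le2\eta L^2/K$, and we use this bound when $\eta\le n^{1/3}$. When $\eta>n^{1/3}$, the choice $h=1$ is allowed in $(\ast)$, and
$$\Lambda_1\le2M\beta^2\le\frac{2nL^2}{\eta^2K}\le\frac{2n^{1/3}L^2}{K}.$$
So in each class, some allowed $h$ has $\Lambda_h=O(N^2/N_0^2)$. The lower bound follows from $(\ast)$.

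For achievability, let $L$ be a large multiple of $(N_0\sqrt{\log M}+K^2\log M)/M$. Then $C\log M\le L\le K$. The one-level profile $\pi_j=L/M$ has $\Lambda\ge L^2/M$. For two levels, take $\beta=L/(\eta K)$ and $\alpha=L/M$, with $\eta$ constant or $\eta=\lceil n^{1/3}\rceil$. Then
$$\Lambda=\min(\Lambda_1,\Lambda_\eta)\ge\min\Big(\frac{nL^2}{\eta^2K},\ L,\ \frac{\eta L^2}K\Big).$$
In every case $\Lambda\ge C\log M$ and $ML\le N\le4ML$, so Theorem 2 applies. $\blacksquare$

## 6. Conclusion

We determined how much uneven activity can help co-clustering under the sampling rule of [1], measured against low-degree estimators. For $K\ge M^{1/2+\epsilon}$, the guarantee of [1] cannot be improved with a constant number of information-rich entities per cluster. Taking $(M/K)^{1/3}$ of them lowers the barrier to $M^{5/6}K^{2/3}$. A third activity level lowers it to $(KM)^{3/4}$, and further levels give at most a constant factor. For $K<\sqrt M$, we found the limit over all profiles but did not determine the threshold of each individual profile. Our lower bounds also require $p<1$, so the noiseless case is not covered.
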